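# Hierarchical models and the local tuning of Hamiltonian Monte Carlo: a sharp dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the cost of Hamiltonian Monte Carlo (HMC) grows with the dimension on hierarchical targets formed of a mixing component $\theta$ and $n$ conditionally i.i.d. components. The mass $m(\theta)$ of these components may be any smooth function of $\theta$, that is, a local tuning. For regular unimodal conditional densities on the line, only two behaviours occur. If these densities, once rescaled by $m(\theta)^{1/2}$, are rearrangements of one another, then the optimal integration time from a warm start is of order $\sqrt n$. Otherwise it is of order $n$, however the trajectory lengths are chosen. Location, scale, and certain skewness parameters can thus be accelerated, by an essentially unique tuning, while the shape parameter of a symmetric family never can. Tuning by the conditional Fisher information may itself lose a factor $\sqrt n$. The separation persists for the leapfrog integrator, with exponents $3/4$ and $5/4$.

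AMS subject classifications: Primary 65C05; secondary 60J22, 70H11.

Keywords: adiabatic invariant; funnel; mass matrix; mixing time; position-dependent tuning; weak Poincaré inequality

## 1. Introduction

Hamiltonian Monte Carlo (HMC) and its No-U-Turn variant are standard tools for sampling hierarchical Bayesian models ([22], [12]). Their appeal is that momentum can replace a diffusive exploration of the state space by a ballistic one. To implement them, users must select a mass matrix and a rule for the length of the trajectories. In this paper, we find out exactly when these choices produce a ballistic exploration of a hierarchical target.

In a hierarchical model, many components share a distribution governed by a mixing component $\theta$. Bédard [2] studied random walk Metropolis (RWM) algorithms on such targets and proposed *local tunings*, in which the proposal variance of the lower-level components is a function of $\theta$. For RWM-within-Gibbs, the recommended variance is inversely proportional to $I(\theta)=\mathbb E_\theta[(\partial_x\log f(X|\theta))^2]$. The extension to gradient-based samplers was left open there. In HMC, the mass plays the role of an inverse proposal variance. Masses depending on $\theta$, a special case of the Riemannian method of [10], are used in [25] and [15], and the conditional information $I(\theta)$ guides the tunings of [16] and [15]. The evidence for the efficiency of these methods is mainly numerical.

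Existing theory does not say what local tunings achieve. The scaling analysis of [3] concerns i.i.d. targets. Square-root accelerations are known for targets that are log-concave or nearly so ([18], [9], [20], [6]). Hierarchical targets typically have negative curvature of order one, and these bounds then give no acceleration. On the negative side, it is well known that a trajectory cannot move $\theta$ far when the mean energy depends on $\theta$ ([22], [4]). A local mass can always remove this obstruction.

We show that the energy is only one of infinitely many obstructions, one for each Rényi entropy of the conditional density. If any of them is present, every Hamiltonian sampler needs an integration time of order $n$. If none is, a time of order $\sqrt n$ is necessary and sufficient, and log-concavity plays no role. This identifies all the families that a local tuning can accelerate, along with the tuning that does so. To our knowledge, neither the criterion nor the matching bounds were previously available.

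Section 2 describes the target and the samplers. The results are stated in Section 3 and applied to examples in Section 4. Limitations are discussed in Section 5, and the proofs are in the appendices.

## 2. Framework

We consider the target of [2], writing $\theta\in\mathbb R$ for the mixing component and allowing $x_i\in\mathbb R^d$ with $d$ fixed:

$$\pi(\theta,\mathbf x)=f_1(\theta)\prod_{i=1}^n f(x_i|\theta).\tag{1}$$

Like the i.i.d. targets of optimal scaling theory, (1) serves as a test case. It is the usual model for the geometry of a hierarchical posterior with sparse data ([21], [4]).

Let $U=-\log f_1$ and $V=-\log f(\cdot|\theta)$. A *local tuning* is a smooth map $\theta\mapsto m(\theta)$ into the positive definite $d\times d$ matrices, not depending on $n$. Constant masses are included. Each $x_i$ receives a momentum $p_i\sim\mathcal N(0,m(\theta))$, and $\theta$ receives a momentum $p_0\sim\mathcal N(0,M)$, where $M\ge1$ may depend on $n$. Given $\theta$, the pair $z=(x,p)$ has density $\rho=e^{-H}$, where

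$$H(\theta,z)=V+K,\qquad K=\tfrac12p^\top m(\theta)^{-1}p+\tfrac12\log\det(2\pi m(\theta)).$$

We write $\mathbb E_\theta$ for expectation under this density and $s=-\partial_\theta H$ for its score. The full Hamiltonian is

$$\mathcal H=U(\theta)+\frac{p_0^2}{2M}+\sum_{i=1}^nH(\theta,z_i),$$

and its flow $\Phi_t$ preserves the probability measure $\nu\propto e^{-\mathcal H}$. One iteration of HMC consists of the following steps:

1. draw the momenta given the current position, which yields a point $Z$;
2. choose a duration $\tau\in\mathbb R$;
3. move to the position of $Z'=\Phi_\tau(Z)$.

We call such a kernel a *Hamiltonian sampler* if it is $\pi$-reversible and if $Z\sim\nu$ implies $Z'\sim\nu$. The duration may depend on $Z$ and on further randomness, so the No-U-Turn sampler with exact flow is included. We denote by $\mathrm{RHMC}(T)$ the randomized algorithm of [7] with $M=n$, in which $\tau$ is an independent exponential variable of mean $T$.

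### 2.1. Assumptions on the target density

A smooth function of $(\theta,z)$ is *tame* if it and each of its derivatives are bounded by a polynomial in $|z|$, locally uniformly in $\theta$. In the conditions below, the constants $c,C>0$ need only be uniform over compact sets of $\theta$.

**(C1)** The density $f_1$ is smooth and positive, $V$ is tame, $V\ge c|x|-C$, and $\nabla_x^2V\ge-C$. For every $\theta$, the function $\partial_\theta f(\cdot|\theta)$ is not identically zero.

**(C2)** The density $f(\cdot|\theta)$ satisfies a Poincaré inequality with constant $C$, and $\partial_\theta f+\operatorname{div}_x(fb)=0$ for some tame vector field $b(\theta,x)$.

**(C3)** We have $d=1$, the potential $V$ has a unique critical point $x_\theta$, $V''(x_\theta)>0$, and $\operatorname{sign}(x)V'(x)\ge c$ for $|x|\ge C$.

Condition (C1) is assumed throughout. We shall see that (C3) then implies (C2).

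The flow is defined for all times $\nu$-almost surely. Indeed, $\dot\theta$ is $\nu$-integrable and the local flow preserves $\nu$, so $\theta$ stays bounded over bounded time intervals. Conservation of energy then confines the other variables.

### 2.2. Measuring the cost

For fixed $\beta$ and $\varepsilon$, the warm-start mixing time of a kernel $P$ is

$$t(P)=\min\Big\{j:\ \sup_{\mu\le\beta\pi}\|\mu P^j-\pi\|_{TV}\le\varepsilon\Big\}.$$

The *cost* of a Hamiltonian sampler is its total integration time $t(P)\,\mathbb E[\tau^2]^{1/2}$, the expectation being taken in stationarity.

Our upper bounds hold for all $\beta\ge1$ and $\varepsilon>0$. Our lower bounds hold for $\beta\ge2$ and $\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends only on $f_1,f,m$. All statements are for $n$ large enough. The constants $c,C$ may depend on $f_1,f,m,\beta,\varepsilon$, but not on $n$, $M$, or the rule for choosing $\tau$.

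## 3. Asymptotics of the HMC algorithm

For $d=1$ and $\lambda\in(0,1)$, let $\omega_\theta(\lambda)$ be the length of the set $\{x:f(x|\theta)\ge\lambda\max f(\cdot|\theta)\}$. Consider the condition

**(E)** For every $\lambda\in(0,1)$, the quantity $m(\theta)^{1/2}\omega_\theta(\lambda)$ does not depend on $\theta$.

Let $\tilde f_\theta$ be the conditional density of $m(\theta)^{1/2}X_i$. Since $\max\tilde f_\theta\int_0^1m^{1/2}\omega_\theta\,d\lambda=1$, condition (E) says that the densities $\tilde f_\theta$ are equimeasurable, that is, rearrangements of one another.

**Theorem 1.** *Suppose that (C1) and (C3) hold, and let $m$ be any local tuning.*

*(i) If (E) holds, every Hamiltonian sampler has cost at least $c\sqrt n$, and $\mathrm{RHMC}(\sqrt n)$ has cost at most $C\sqrt n$.*

*(ii) If (E) fails, every Hamiltonian sampler has cost at least $cn$, and $\mathrm{RHMC}(1)$ has cost at most $Cn$.*

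*Proof.* See Appendix A.3. □

In the first case, a bounded number of long trajectories suffices. In the second, no choice of the trajectory lengths or of $M$ improves on trajectories of unit length by more than a constant.

Theorem 1 follows from two results that are valid for every $d$. Write $\{\varphi,\psi\}=\nabla_x\varphi\cdot\nabla_p\psi-\nabla_p\varphi\cdot\nabla_x\psi$, so that $\{\varphi,H\}$ is the time derivative of $\varphi$ for a single component when $\theta$ is frozen. The slow and fast regimes correspond to the following conditions.

**(S)** Some tame $\varphi$ satisfies $\{\varphi,H\}=0$ identically, and $\mathbb E_\theta[\varphi s]\ne0$ for some $\theta$.

**(F)** Some tame $G$ satisfies $\{G,H\}=\partial_\theta H$ identically.

**Theorem 2.** *Under (C1), every Hamiltonian sampler has cost at least $c\sqrt n$. If (S) also holds, its cost is at least $cn$.*

*Proof.* See Appendix A.1. □

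The choice $\varphi=H$ gives $\mathbb E_\theta[\varphi s]=\partial_\theta\mathbb E_\theta H$, which is the energy obstruction of [22] and [4]. Other choices do not correspond to exact conservation laws of the full system. They are analogues of the adiabatic invariants of mechanics ([17], §49), and the proof shows that they persist for a time of order $n$.

**Theorem 3.** *Under (C1) and (C2), $\mathrm{RHMC}(1)$ mixes in at most $Cn$ iterations. If (F) also holds, $\mathrm{RHMC}(\sqrt n)$ mixes in at most $C$ iterations.*

*Proof.* See Appendix A.2. □

The equation in (F) is that of counterdiabatic driving [13]. Here $G$ is used only in the proof, and the algorithm does not need to know it. The force on $p_0$ is of order $\sqrt n$, whereas the force on $p_0+\sum_iG(\theta,z_i)$ is of order one. This corrected momentum lasts long enough to carry $\theta$ across its range.

### 3.1. Optimal tuning of the HMC algorithm

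**Corollary 4.** *In the setting of Theorem 1, a local tuning with cost of order $\sqrt n$ exists if and only if the widths factorize as $\omega_\theta(\lambda)=\sigma(\theta)\omega(\lambda)$. It is then unique up to a constant factor:*

$$m(\theta)\propto\max_xf(x|\theta)^2.\tag{2}$$

*If each $f(\cdot|\theta)$ is symmetric about its mode, such a tuning exists only for location-scale families.*

*Proof.* The first claim restates (E). Under (E), $\max\tilde f_\theta=m^{-1/2}\max f(\cdot|\theta)$ is constant, which gives (2). Finally, a symmetric unimodal density is determined by its mode and its widths. □

For location-scale families, (2) agrees with the rule $m\propto I(\theta)$. Section 4.2 shows that the two rules may otherwise disagree, and that the latter then loses a factor $\sqrt n$.

### 3.2. The leapfrog integrator

Take $M=n$ and write $\mathcal H=A_1+A_2+B$, with $A_1=U+\sum_iV(\theta,x_i)$, $A_2=\sum_iK(\theta,p_i)$ and $B=p_0^2/2n$. Each part has an explicit flow. Let $\Psi$ be the composition of the flows of $A_1,A_2,B,A_2,A_1$ for times $h/2,h/2,h,h/2,h/2$. This is the integrator of [15], and it is the usual leapfrog when $m$ is constant.

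The *corrected* integrator is obtained by using, in $A_1$,

$$U-\frac{nh^2}{24}\gamma(\theta)\quad\text{in place of }U,\qquad\gamma(\theta)=\mathbb E_\theta[\nabla V^\top m^{-1}\nabla V].$$

For location-scale families with the tuning (2), $\gamma$ is constant and the correction has no effect.

The kernel $P_H$ draws the momenta and performs an independent random number $N$ of steps. It rejects if the oscillation of $\mathcal H$ along the trajectory exceeds a fixed $\Delta>0$, which is a divergence check. Otherwise it applies the Metropolis rule for $\mathcal H$. This kernel is $\pi$-reversible.

For the upper bound, we combine $P_H$ with two within-Gibbs updates. The kernel $P_\theta$ is a RWM update of $\theta$ with proposal variance $1/n$. The kernel $P_x$ updates the $x_i$ independently, by a positive semidefinite $f(\cdot|\theta)$-reversible kernel having a spectral gap for each $\theta$. Under (C3), a lazy one-dimensional Gaussian RWM step qualifies, since it is reversible and geometrically ergodic ([19], [23]).

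**Theorem 5.** *Assume (C1).*

*(i) Fix $\ell>0$ and let $h\le\ell n^{-1/4}$. For any law of $N$, with or without the correction, $t(P_H)\,\mathbb E[N]\ge cn^{3/4}$. If (S) holds, then $t(P_H)\,\mathbb E[N]\ge cn^{5/4}$.*

*(ii) Suppose that (F) holds and fix $\kappa\in(0,1/4)$. Use the corrected integrator with $h=n^{-1/4-\kappa}$, and let $N$ be geometric on $\{0,1,\ldots\}$ with mean $\sqrt n/h$. Then $P=\frac12\mathrm{Id}+\frac16(P_H+P_x+P_\theta)$ mixes in at most $C$ iterations, that is, in an expected number $O(n^{3/4+\kappa})$ of gradient evaluations.*

*The constants may also depend on $\ell,\Delta,\kappa$ and on the one-component kernel used in $P_x$.*

*Proof.* See Appendix A.4. □

**Remark 6.** Without $P_H$, the mixing component moves by $O(n^{-1/2})$ per iteration. Lemma B.1(a) then shows that $cn$ iterations are needed, whatever the tuning of $P_x$. Under (F), locally tuned Hamiltonian moves therefore improve on RWM-within-Gibbs by a power of $n$.

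## 4. Examples

### 4.1. Location, scale, and shape parameters

For the normal-normal target $X_i|\theta\sim\mathcal N(\theta,1)$, a constant mass gives cost $\sqrt n$.

Now let $X_i|\theta\sim\mathcal N(0,e^{-\theta})$. Depending on $f_1$, this is the gamma-normal target of [2] or Neal's funnel [21]. The cost is of order $\sqrt n$ if $m(\theta)\propto e^\theta$, and of order $n$ for every other tuning, constant masses included.

The hyperbolic family $f(x|\theta)\propto\exp\{-e^\theta\sqrt{1+x^2}\}$ has $\omega_\theta(e^{-t})=2\{te^{-\theta}(2+te^{-\theta})\}^{1/2}$, which does not factorize. Every local tuning thus has cost of order $n$. This includes the tuning that makes $\mathbb E_\theta H$ constant, for which the energy argument detects no difficulty.

### 4.2. A skewness parameter

Let $\phi$ be the standard normal density, and define $f$ by

$$f\big(y+\tanh(\theta)\{\sqrt{1+y^2}-1\}\,\big|\,\theta\big)=\phi(y),\qquad y\in\mathbb R.$$

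This skewed family, of the type considered in [14], satisfies (C1) and (C3). It is not a location-scale family, but its widths are those of $\phi$. A constant mass therefore gives cost $\sqrt n$. On the other hand,

$$I(\theta)=\int\frac{y^2\phi(y)}{1-\tanh^2(\theta)\,y^2/(1+y^2)}\,dy$$

is not constant. Passing from a constant mass to the local tuning $m=I(\theta)$ raises the cost from $\sqrt n$ to $n$.

### 4.3. Multivariate normal components

**Corollary 7.** *Let $X_i|\theta\sim\mathcal N_d(\mu(\theta),\Sigma(\theta))$ and assume (C1). The optimal cost is of order $\sqrt n$ if the eigenvalues of $m(\theta)\Sigma(\theta)$ do not depend on $\theta$, and of order $n$ otherwise.*

*Proof.* Put $\xi=x-\mu$. Condition (C2) holds with $b=\mu'+(\Sigma^{1/2})'\Sigma^{-1/2}\xi$. The functions

$$\varphi_k=\xi^\top(m\Sigma)^{k-1}m\,\xi+p^\top(\Sigma m)^{k-1}\Sigma\,p,\qquad k\ge1,$$

satisfy $\{\varphi_k,H\}=0$ and $\mathbb E_\theta[\varphi_ks]=k^{-1}\partial_\theta\operatorname{tr}(m\Sigma)^k$. Hence (S) holds unless the eigenvalues are constant.

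If they are constant, the eigenprojections of $m^{1/2}\Sigma m^{1/2}$ are smooth, so this matrix equals $ODO^\top$ with $D$ fixed and $O(\theta)$ smooth and orthogonal. With $\Gamma=m^{-1/2}O$, we have

$$H=\tfrac12|D^{-1/2}\Gamma^{-1}\xi|^2+\tfrac12|\Gamma^\top p|^2+\text{const}.$$

Then (F) holds with $G=p\cdot(\mu'+\Gamma'\Gamma^{-1}\xi)$. □

For instance, take $d=2$, unit variances, and correlation $\tanh\theta$. Any diagonal $m$ gives $(\operatorname{tr}m\Sigma)^2/\det(m\Sigma)\ge4\cosh^2\theta$, so this ratio cannot be constant. No diagonal local tuning accelerates this model.

## 5. Discussion

For HMC on hierarchical targets, a local tuning changes the order of the cost. It gives the full square-root acceleration when it makes the conditional densities equimeasurable, and no acceleration otherwise.

Several questions remain. For $d\ge2$, we do not know the cost when neither (S) nor (F) holds. We have not treated polynomial tails, several mixing components, or informative data on the $x_i$. The lower bounds concern block-diagonal masses in the parameterization (1), so they do not apply to non-centred parameterizations. When the widths do not factorize, Corollary 4 shows that a change of this kind is needed, as no choice of $m(\theta)$ suffices.

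## A. Appendix: Proofs of theorems

We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$, with $\|\cdot\|=\|\cdot\|_2$. The derivative along the flow is denoted by $L$, and $v=p_0/M=L\theta$. The Dirichlet form $\mathcal E(u)$ of a kernel is half the stationary mean squared jump of $u$. We say that $F=O_*(r_n)$ if $\|F1_{|\theta|\le R}\|_q=O(r_n)$ for all finite $R$ and $q$.

For tame $\varphi$, set $\langle\varphi\rangle=n^{-1}\sum_i\varphi(\theta,z_i)$, and call $\varphi$ *centred* if $\mathbb E_\theta\varphi\equiv0$. The Marcinkiewicz–Zygmund inequality gives

$$\langle\varphi\rangle-\mathbb E_\theta\varphi=O_*(n^{-1/2}).\tag{A.1}$$

Differentiation under the integral and integration by parts give, for tame $\varphi,\psi$,

$$\partial_\theta\mathbb E_\theta\varphi=\mathbb E_\theta\partial_\theta\varphi+\mathbb E_\theta[\varphi s],\qquad\mathbb E_\theta\{\varphi,\psi\}=\mathbb E_\theta[\psi\{\varphi,H\}].\tag{A.2}$$

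In particular, $s$ and $\{\varphi,H\}$ are centred. Hamilton's equations read

$$L\langle\varphi\rangle=\langle\{\varphi,H\}\rangle+v\langle\partial_\theta\varphi\rangle,\qquad Lp_0=-U'+n\langle s\rangle.\tag{A.3}$$

### A.1. Proof of Theorem 2

*A slow function of the position.* Fix $\theta_0$, chosen under (S) so that $\mathbb E_{\theta_0}[\varphi s]\ne0$. By (C1), there is $\eta\in C_c^\infty(\mathbb R^d)$ such that $y(\theta)=\mathbb E_\theta\eta(X)$ satisfies $y'(\theta_0)\ne0$. Let $\Theta$ be a bounded open interval around $\theta_0$ on whose closure $y'$ does not vanish, nor $\mathbb E_\theta[\varphi s]$ under (S). Take a nonzero $a\in C_c^\infty(\Theta)$, and $\chi\in C_c^\infty(\Theta)$ equal to 1 near $\operatorname{supp}a$.

For a function $k$ supported in $\{\theta\in\operatorname{supp}a\}$, define $\hat k(y(\theta),\cdot)=k(\theta,\cdot)$ for $\theta\in\Theta$, and $\hat k=0$ outside $y(\Theta)$. Set

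$$Y=\langle\eta\rangle,\qquad g=\chi(\theta)\hat a(Y).$$

By (A.1), $\|g-a(\theta)\|_q=O(n^{-1/2})$. Thus $g$ is bounded and its variance is bounded below. We have

$$Lg=\chi\hat a'(Y)LY+v\chi'\hat a(Y),\qquad LY=\langle\{\eta,H\}\rangle=O_*(n^{-1/2}).$$

The term containing $\chi'$ vanishes unless $|Y-y(\theta)|\ge c$. This event is exponentially unlikely by Hoeffding's inequality, while $\|v\|_q\le C$ because $M\ge1$. Hence $\|Lg\|_q=O(n^{-1/2})$.

For $k\in L^q(\nu)$, let $k^*=\sup_{t\ne0}t^{-1}\int_0^t|k|\circ\Phi_r\,dr$. The dominated ergodic theorem [24] states that $\|k^*\|_q\le C_q\|k\|_q$ for $q>1$, for any measure-preserving flow. Whatever the dependence between $\tau$ and $Z$, the jump $\delta g=g(Z')-g(Z)$ satisfies

$$|\delta g|\le|\tau|\,(Lg)^*(Z).\tag{A.4}$$

Since $g$ is bounded, $\mathcal E(g)\le C\,\mathbb E|\delta g|\le C\,\mathbb E[\tau^2]^{1/2}n^{-1/2}$. Lemma B.1(a) gives the first claim.

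*An almost conserved quantity.* Under (S), define

$$J=a(\theta)+a'(\theta)\frac{\varphi-\mathbb E_\theta\varphi}{\mathbb E_\theta[\varphi s]}.$$

Then $\mathbb E_\theta[Js]=a'$, and (A.2) yields

$$\mathbb E_\theta J=a,\qquad\mathbb E_\theta\partial_\theta J=0,\qquad\{J,H\}=0.\tag{A.5}$$

Let $F=\chi(\theta)\,n^{-1}\sum_i\hat J(Y,z_i)$. Expanding in $Y$ around $y(\theta)$ gives $\|F-g\|_q=O(n^{-1/2})$. Up to a term containing $\chi'$, which is exponentially small as before,

$$LF=\chi\,LY\,\frac1n\sum_i\partial_y\hat J(Y,z_i)+\frac\chi n\sum_i\{\hat J(y,\cdot),H(\theta,\cdot)\}(z_i)\Big|_{y=Y}.$$

We expand both averages in $Y$ around $y(\theta)$; tameness controls the remainders.

At $y(\theta)$, the first average is $\langle\partial_\theta J\rangle/y'(\theta)$, which is $O_*(n^{-1/2})$ by (A.5). The first term is therefore $O_*(n^{-1})$.

In the second average, the term of order zero vanishes by (A.5). The term of order one is $Y-y(\theta)$ times the average of the centred function $\{\partial_y\hat J,H\}$. This term and the remainder are both $O_*(n^{-1})$. Hence $\|LF\|_q=O(n^{-1})$.

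*Conclusion.* With $e=|F-g|$, we have $|\delta g|\le e(Z)+e(Z')+|\tau|(LF)^*(Z)$. Multiplying by $|\delta g|$ and using (A.4),

$$(\delta g)^2\le|\tau|(Lg)^*(Z)\,\{e(Z)+e(Z')\}+2\|g\|_\infty|\tau|(LF)^*(Z).\tag{A.6}$$

Both $Z$ and $Z'$ have law $\nu$. Hölder's inequality then gives $\mathcal E(g)\le C\,\mathbb E[\tau^2]^{1/2}/n$, and Lemma B.1(a) concludes the proof. □

### A.2. Proof of Theorem 3

We verify the hypothesis of Lemma B.1(b). By density, it suffices to consider smooth $u$ with $|u|\le1$. The function $k(\theta)=\mathbb E[u|\theta]$ is then continuous, and

$$\mathbb V(u)=\|u-k\|^2+\mathbb V(k).$$

Lemma B.3 controls the first term. For the second, fix $\delta>0$ and take $a=a_k$ from Lemma B.4. For a tame $G$ that is odd in $p$, put

$$\Lambda=p_0+n\langle G\rangle,\qquad w=a(\theta)\Lambda.$$

Both $G$ and $\partial_\theta G$ are centred. Thus $\|w\|\le C\sqrt n$ and, by (A.3),

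$$Lw=a'v\Lambda+a\big(-U'+nv\langle\partial_\theta G\rangle+n\langle s+\{G,H\}\rangle\big).\tag{A.7}$$

For the first claim, take $T=1$ and $G=b\cdot p$. By (C2),

$$\mathbb E_\theta[s+\{G,H\}\,|\,x]=\partial_\theta\log f+\operatorname{div}b-b\cdot\nabla V=0.$$

Hence $\mathbb E[Lw|\theta,\mathbf x]=a'-aU'$, and $\|Lw\|\le C\sqrt n$. Lemmas B.4 and B.2 give

$$\mathbb V(k)\le\delta+\mathbb E[uLw]\le\delta+C\{n\mathcal E(u)\}^{1/2}\le2\delta+C'n\mathcal E(u).$$

Lemma B.1(b) therefore applies with $r_n=n$.

For the second claim, take $T=\sqrt n$ and $G$ from (F). Since $H$ is even in $p$, we may replace $G$ by its odd part. The last term in (A.7) now vanishes, so that

$$\|Lw\|+\|w\|/T\le C,\qquad\mathbb E[Lw|\theta]=a'-aU'.\tag{A.8}$$

Consequently,

$$\mathbb V(k)\le\delta+\mathbb E[kLw]\le\delta+C\mathcal E(u)^{1/2}+C\|u-k\|.$$

Applying Lemma B.3 with a sufficiently small tolerance gives $\mathbb V(u)\le C'\mathcal E(u)+3\delta$. Lemma B.1(b) applies with $r_n=1$. □

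### A.3. Proof of Theorem 1

By Theorems 2 and 3, it suffices to check (C2), and to show that (F) holds under (E) while (S) holds otherwise.

*Condition (C2).* Let $b=-f^{-1}\int_{-\infty}^x\partial_\theta f$. We may also write

$$b(\theta,x)=-\int_0^\infty\partial_\theta V(\theta,x+t)\,e^{V(\theta,x)-V(\theta,x+t)}\,dt.$$

For $x\ge C$, the exponential is at most $e^{-ct}$, and differentiation only brings polynomial factors. The left tail is treated likewise, so $b$ is tame. The same estimate bounds the ratio $\min\{\int_{-\infty}^xf,\int_x^\infty f\}/f(x|\theta)$. The supremum of this ratio is the inverse of the isoperimetric constant [5], so Cheeger's inequality gives the Poincaré inequality.

*Reformulation of (E).* For integers $j\ge1$, let

$$N_j(\theta)=\int\rho^j\,dz=(2\pi)^{(1-j)/2}j^{-1/2}\int\tilde f_\theta^{\,j}\,dx.$$

We have $\int\tilde f_\theta^{\,j}=\int_0^\infty jt^{j-1}\mathrm{Leb}\{\tilde f_\theta>t\}\,dt$, and an integrable function with compact support is determined by its moments. Hence (E) holds if and only if every $N_j$ is constant. Moreover,

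$$N_j'(\theta)=j\,\mathbb E_\theta[\rho^{j-1}s].$$

The function $\rho^{j-1}$ is tame and $\{\rho^{j-1},H\}=0$. If (E) fails, (S) therefore holds.

*Construction of $G$.* Suppose that (E) holds. We use the coordinates from the classical treatment of potentials with equal periods ([17], §12):

$$y=\operatorname{sign}(x-x_\theta)\sqrt{2\{V(x)-V(x_\theta)\}},\qquad r=m^{-1/2}p.$$

As the minimum is nondegenerate, $x\mapsto y$ is a diffeomorphism that depends smoothly on $\theta$, and it is tame. Its inverse $X(\theta,y)$ is also tame. Indeed, $|X|\le C(1+y^2)$, and implicit differentiation only involves division by $V'$, which is bounded away from 0 in the tails.

With $A=m^{1/2}\partial_yX$, we have

$$dz=A\,dy\,dr,\qquad H=\min_zH+\tfrac12(y^2+r^2),\qquad\{\cdot,H\}=A^{-1}(r\partial_y-y\partial_r).$$

Let $S(t)$ be the average of $As$ over the circle $e^{-(y^2+r^2)/2}=t$. This function is continuous and integrable on $(0,1]$. The identities $N_j'=0$ read $\int_0^1t^{j-1}S(t)\,dt=0$ for all $j\ge1$, so $S\equiv0$.

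Let $O_t$ be the rotation group generated by $r\partial_y-y\partial_r$, and set

$$G=-\frac1{2\pi}\int_0^{2\pi}t\,(As)\circ O_t\,dt.$$

This function is tame. An integration by parts in $t$, using $S\equiv0$, gives $(r\partial_y-y\partial_r)G=-As$. Thus $\{G,H\}=-s$, which is (F). □

### A.4. Proof of Theorem 5

We use the notation $\mathcal A,\mathcal I,Q,\tilde{\mathcal H},\tilde L$ of Lemma B.5. The expansion (B.2) will be applied to finitely many functions, which involve finitely many centred averages. We add to this list the centred average of the power of $|z|$ required by that lemma.

Given $R$, let $\Omega$ be the set where $|\theta|\le R$ and where these averages and $v$ are at most $n^{\kappa-1/2}$ in absolute value. In part (i), take $\kappa=1/8$. The expansion (B.2) holds uniformly on $\Omega$, and (A.1) gives

$$\nu(\{|\theta|\le R\}\setminus\Omega)=O(n^{-j})\quad\text{for every }j.\tag{A.9}$$

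Throughout, $Z_0\sim\nu$ and $Z_j=\Psi^j(Z_0)$.

**Part (i).** Take $a$ and, under (S), $J$ as in Appendix A.1. Choose $R$ with $\operatorname{supp}a\subset[-R,R]$, and put $g=a(\theta)$ and $F=\langle J\rangle$.

By (A.5), $LF=v\langle\partial_\theta J\rangle\in\mathcal I^2$. By (A.2) and (A.5), the functions $\partial_\theta J$ and $\{J,\psi\}$ are centred for every tame $\psi$. Hence $n\{F,Q\}\in\mathcal I$, and so $\tilde L^jF\in\mathcal I^2$ for all $j\ge1$. Also, $\tilde L^jg\in\mathcal I$.

Let $E=\{|\mathcal H\circ\Psi-\mathcal H|\le\Delta\}$. We claim that

$$\|(g\circ\Psi-g)1_E\|=O(n^{-3/4}),\qquad\|(F\circ\Psi-F)1_E\|=O(n^{-5/4}).\tag{A.10}$$

The differences vanish unless the initial or the final value of $\theta$ lies in $[-R,R]$. On $\Omega$, the bounds follow from (B.2). The set $\{|\theta|\le R\}\setminus\Omega$ is negligible by (A.9) and Hölder's inequality, because $\Psi$ preserves volume and so maps $\nu|_E$ to a measure at most $e^\Delta\nu$. The case of the final value follows by a change of variables and the same argument for $\Psi^{-1}$.

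On the event that the divergence check is passed, each $Z_j$ with $j\le N$ has law at most $e^\Delta\nu$, conditionally on $N$. We repeat (A.6), replacing $|\tau|(Lg)^*$ and $|\tau|(LF)^*$ by the sums of the absolute increments of $g$ and $F$. Since $\|F-g\|=O(n^{-1/2})$, (A.10) gives $\mathcal E(g)\le C\,\mathbb E[N]\,n^{-5/4}$. Without (S), the first bound in (A.10) gives $\mathcal E(g)\le C\,\mathbb E[N]\,n^{-3/4}$. Lemma B.1(a) yields both claims.

**Part (ii).** Set $T=\sqrt n=h\,\mathbb E[N]$.

*Step 1: the energy error.* On $\Omega$, one step changes $\tilde{\mathcal H}$ by $O(nh^{12})=O(n^{-2})$, because $\tilde L\tilde{\mathcal H}=0$. Since $Q\in\mathcal I$, both $nh^2Q$ and $nh^2Q\circ\Psi$ are $O(n^{-\kappa})$ on $\Omega$. Let

$$S_j=\{j<n,\ Z_0,\ldots,Z_j\in\Omega\}.$$

On $S_j$, we thus have $|\mathcal H(Z_i)-\mathcal H(Z_0)|\le Cn^{-\kappa}$ for all $i\le j+1$. By volume preservation, the laws of $Z_j$ and $Z_{j+1}$ on $S_j$ are at most $(1+o(1))\nu$.

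By (B.2), $\theta\circ\Psi-\theta=hv+o(hn^{-1/2})$ in every $L^q(\nu|_\Omega)$. It follows that

$$\mathbb E\sum_{j<N}|\theta_{j+1}-\theta_j|1_{S_j}\le1+o(1).$$

Consider the first exit from $\Omega$. Markov's inequality, (A.9), and $\mathbb P(N\ge n)\to0$ show that $S=S_N$ satisfies

$$\mathbb P(S^c)\le\delta_R+o(1),\qquad\delta_R=\mathbb P(|\theta|>R/2)+2/R.$$

On $S$, the move is accepted with probability $1-o(1)$. Moreover, the densities of $Z_0$ and $Z_N$ on $S$, relative to $\nu$, are within $\delta_R^{1/2}+o(1)$ of 1 in $L^2(\nu)$.

*Step 2: the corrected momentum.* Take $G$ odd in $p$ as in (F), and $\Lambda=n(v+\langle G\rangle)$. The derivation $\{\cdot,\Lambda\}$ sends $v$ to $-\langle\partial_\theta G\rangle$ and $\langle\psi\rangle$ to $\langle\partial_\theta\psi+\{\psi,G\}\rangle$. By (A.2) and (F),

$$\mathbb E_\theta[\partial_\theta\psi+\{\psi,G\}]=\partial_\theta\mathbb E_\theta\psi,$$

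so this derivation preserves $\mathcal I$. Hence $\tilde L\Lambda-L\Lambda\in nh^2\mathcal I$ is $O_*(n^{-2\kappa})$. As $L\Lambda=-U'+nv\langle\partial_\theta G\rangle$, we also have $\tilde L^j\Lambda\in\mathcal A+n\mathcal I^2$, which is $O_*(1)$, for all $j\ge1$. Therefore $(\Lambda\circ\Psi-\Lambda)/h=L\Lambda+o(1)$ in every $L^q(\nu|_\Omega)$.

Let $k(\theta)$ be bounded by 1 and $\sqrt n$-Lipschitz. Fix $\delta>0$, take $a=a_k$ from Lemma B.4, and put $w=a\Lambda$. Since $a'$ is $C\sqrt n$-Lipschitz, $a\circ\Psi-a=hva'+o(hn^{-1/2})$ in the same norms. Uniformly in $k$, we get

$$D:=(w\circ\Psi-w)/h=Lw+o(1)\quad\text{in }L^2(\nu|_\Omega).$$

*Step 3: the mixing component.* Write $\approx$ for equality up to $C\delta_R^{1/2}+o(1)$, where $C$ depends on $\delta$ but not on $R$ or $k$. A subscript $j$ denotes evaluation at $Z_j$.

The sum $W=h\sum_{j<N}D_j1_{S_j}$ equals $w_N-w_0$ on $S$, and its $L^2$ norm is at most $CT$ by (A.8). Since $\mathbb P(N>j)=\mathbb E[N]\,\mathbb P(N=j)$, we have $\mathbb E[k_0W]=T\,\mathbb E[k_0D_N1_S]$. Using Step 1,

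$$\mathbb E[k_0(Lw)_N1_S]\approx T^{-1}\mathbb E[k_0(w_N-w_0)1_S]\approx T^{-1}\mathbb E[(k_0-k_N)w_N1_S].$$

Also, $\mathbb E[k_N(Lw)_N1_S]\approx\mathbb E[kLw]$. Subtracting,

$$\mathbb E[kLw]\approx\mathbb E[(k_N-k_0)(Lw-w/T)_N1_S].$$

Choose $R$ large. Lemma B.4, (A.8), and the Cauchy–Schwarz inequality then give, for the Dirichlet form of $P$,

$$\mathbb V(k)\le2\delta+C\,\mathcal E(k)^{1/2}.\tag{A.11}$$

*Step 4: general functions.* Let $|u|\le1$ and $u_1=\mathbb E[u|\theta]$. Let $k(\theta)$ be the average of $u_1$ over $[\theta-n^{-1/2},\theta+n^{-1/2}]$, which is $\sqrt n$-Lipschitz.

Given $\theta$, the kernel $P_x$ has the same spectral gap as each of its factors. Discarding a set of $\theta$ of small probability on which this gap is small, we get $\|u-u_1\|^2\le C\mathcal E(u)+\delta'$ for any $\delta'>0$.

For $\theta$ in a compact set and a proposed increment of size at most $n^{-1/2}$, the log acceptance ratio of $P_\theta$ is bounded in conditional $L^1$ norm, by Taylor's formula and (A.1). By Jensen's inequality, the mean acceptance probability is bounded below. Hence $\|u_1-k\|^2\le C\mathcal E(u_1)+\delta''$ for any $\delta''>0$.

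Finally, $\mathcal E(u')\le2\mathcal E(u)+4\|u-u'\|^2$ for all $u'$. Combining these bounds with (A.11), and choosing $\delta''$ and then $\delta'$ small, gives $\mathbb V(u)\le C\mathcal E(u)+5\delta$. Lemma B.1(b) applies with $r_n=1$. □

## B. Appendix: Intermediate results

The first lemma is standard; part (b) is the usual argument for weak Poincaré inequalities (see [1]). It applies to RHMC, whose kernel is positive semidefinite by the spectral theorem for the flow, since $\mathbb E\cos(\xi\tau)=(1+T^2\xi^2)^{-1}\ge0$.

**Lemma B.1.** *Let $P$ be $\pi$-reversible.*

*(a) If $\|g\|_\infty\le C$ and $\mathbb V(g)\ge c$, then $t(P)\ge c'/\mathcal E(g)$ for $\beta\ge2$ and $\varepsilon<\varepsilon_0$, where $c',\varepsilon_0$ depend only on $c,C$.*

*(b) Let $P$ be positive semidefinite and $r_n\ge1$. Suppose that for each $\delta>0$ there is $C_\delta$ such that, for large $n$, $\mathbb V(u)\le C_\delta r_n\mathcal E(u)+\delta$ whenever $|u|\le1$. Then $t(P)\le Cr_n$.*

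*Proof.* (a) Let $g_0=(g-\mathbb Eg)/(2C)$ and $\mu=(1+g_0)\pi\le2\pi$. Since $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$,

$$2\|\mu P^j-\pi\|_{TV}\ge\mathbb E[g_0P^jg_0]\ge\mathbb V(g_0)-j\,\mathcal E(g_0).$$

(b) Let $u_j=\beta^{-1}P^j(d\mu/d\pi)$, and assume that $C_\delta\ge1$. Positivity gives $\mathbb V(u_j)-\mathbb V(u_{j+1})\ge\mathcal E(u_j)$, whence $\mathbb V(u_j)\le\delta+\exp\{-j/(C_\delta r_n)\}$. We conclude with $\|\mu P^j-\pi\|_{TV}\le\beta\,\mathbb V(u_j)^{1/2}$. □

**Lemma B.2.** *Consider $\mathrm{RHMC}(T)$. If $u$ is a bounded function of the position and $w\in C^1$ satisfies $w,Lw\in L^2(\nu)$, then*

$$|\mathbb E[uLw]|\le\{2\mathcal E(u)\}^{1/2}\big(\|Lw\|+\|w\|/T\big).$$

*Proof.* Since $\tau$ is exponential, $\mathbb E[w(Z')-w(Z)|Z]=T\,\mathbb E[Lw(Z')|Z]$. Multiply by $u(Z)$ and use the fact that $Z$ and $Z'$ both have law $\nu$. This gives

$$\mathbb E[uLw]=\mathbb E\big[\{u(Z')-u(Z)\}\,(Lw-w/T)(Z')\big],$$

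and the Cauchy–Schwarz inequality concludes. □

The next lemma localizes an elliptic estimate that is familiar in hypocoercivity [8].

**Lemma B.3.** *Assume (C1) and (C2), and consider $\mathrm{RHMC}(T)$ with $T\ge1$. For each $\delta>0$ there is $C$ such that, for large $n$ and smooth $u$ with $|u|\le1$,*

$$\|u-\mathbb E[u|\theta]\|^2\le C\mathcal E(u)+\delta.$$

*Proof.* We work in the coordinates $\mathbf q=(\sqrt n\,\theta,\mathbf x)$ and write $\mathcal V=-\log\pi$. The conjugate momentum $\mathbf p$ has covariance $\mathbf m=\operatorname{diag}(1,m,\ldots,m)$.

*The cutoff.* Fix $\delta_1>0$. Take $\chi_1\in C_c^\infty(\mathbb R;[0,1])$ equal to 1 on a set of $f_1$-probability at least $1-\delta_1$. Choose $r\ge1$ such that $|\partial_\theta^2V|+|\partial_\theta\nabla_xV|^2\le C(1+|x|^2)^r$ on the support of $\chi_1$, and let $Y=\langle(1+|x|^2)^r\rangle$. Take $\chi_2\in C_c^\infty(\mathbb R;[0,1])$ equal to 1 on $[0,1+\sup\mathbb E_\theta Y]$, the supremum being over that support.

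Set $\chi=\chi_1(\theta)\chi_2(Y)$, which has compact support. Since $|\nabla Y|\le2rY$, (A.1) gives

$$\|\nabla\chi\|_\infty\le C,\qquad\|\nabla\chi\|\to0,\qquad\|1-\chi\|^2\le\delta_1+o(1).$$

The first diagonal entry of $\nabla^2\mathcal V$ is $U''/n+\langle\partial_\theta^2V\rangle$. The rest of the first row has squared norm $\langle|\partial_\theta\nabla_xV|^2\rangle$, and the remaining block is at least $-C$. Thus $\nabla^2\mathcal V\ge-C$ on the support of $\chi$, uniformly in $n$.

*The test function.* Write $\operatorname{div}_\pi W=\operatorname{div}W-W\cdot\nabla\mathcal V$. By the Lax–Milgram theorem, $\psi-\operatorname{div}_\pi\nabla\psi=u$ has a weak solution in $H^1(\pi)$, which is smooth by elliptic regularity. Testing the equation against $\psi$ gives

$$D^2:=\|u-\psi\|^2+\|\nabla\psi\|^2=\mathbb E[u(u-\psi)].$$

Let $W=\chi\nabla\psi$. Then $\operatorname{div}_\pi W=-\chi(u-\psi)+\nabla\chi\cdot\nabla\psi$ has norm at most $CD$. Two integrations by parts yield

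$$\|\operatorname{div}_\pi W\|^2=\mathbb E\operatorname{tr}\{(\nabla W)^2\}+\mathbb E[W^\top\nabla^2\mathcal V\,W].$$

Since $\nabla W=\chi\nabla^2\psi+\nabla\psi\nabla\chi^\top$, its squared Frobenius norm $|\nabla W|^2$ is at most $\operatorname{tr}\{(\nabla W)^2\}+|\nabla\psi|^2|\nabla\chi|^2$. Hence $\mathbb E|\nabla W|^2\le CD^2$.

Now put $w=W\cdot\mathbf p$. With $W_0$ the first coordinate of $W$,

$$Lw=\mathbf p^\top\nabla W\,\mathbf m^{-1}\mathbf p-W\cdot\nabla\mathcal V-W_0\sqrt n\,\langle\partial_\theta K\rangle.$$

Given $\mathbf q$, this has mean $\operatorname{div}_\pi W$ and variance at most $C(|\nabla W|^2+|W|^2)$. Therefore $\|w\|+\|Lw\|\le CD$.

*Conclusion.* Since $|u|\le1$,

$$-\mathbb E[uLw]=-\mathbb E[u\operatorname{div}_\pi W]\ge D^2-(\|1-\chi\|+\|\nabla\chi\|)D.$$

Lemma B.2 then gives $D\le C\mathcal E(u)^{1/2}+\delta_1^{1/2}+o(1)$.

Take a compact interval of $f_1$-probability at least $1-\delta/2$. On this interval, the tensorized Poincaré inequality applied to $\psi$ gives

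$$\|u-\mathbb E[u|\theta]\|^2\le\delta/2+C_1D^2,$$

where $C_1$ depends on $\delta$ but not on $\delta_1$. It remains to choose $\delta_1$ small. □

**Lemma B.4.** *For each $\delta>0$, there are a compact interval and a constant $C$ with the following property. For any continuous $k(\theta)$ with $|k|\le1$, there is $a_k\in C^1$ supported in that interval such that $|a_k|+|a_k'|\le C$ and*

$$\mathbb V(k)\le\delta+\mathbb E[k(a_k'-a_kU')].$$

*If $k$ is $\sqrt n$-Lipschitz, then $a_k'$ is $C\sqrt n$-Lipschitz.*

*Proof.* Take a nonzero $\chi\in C_c^\infty(\mathbb R;[0,1])$ with $\mathbb E[1-\chi]\le\delta/4$. Set $\bar k=\mathbb E[\chi k]/\mathbb E\chi$ and

$$a_k(\theta)=f_1(\theta)^{-1}\int_{-\infty}^\theta\chi\,(k-\bar k)f_1.$$

Then $a_k'-a_kU'=\chi(k-\bar k)$, which gives the stated bounds. Finally, $\mathbb E[k\chi(k-\bar k)]=\mathbb E[\chi(k-\bar k)^2]\ge\mathbb V(k)-\delta$. □

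For the last lemma, let $M=n$ and $h=O(n^{-1/4})$. Let $\mathcal A$ be the algebra of polynomials in $v$, $1/n$, $h^2$ and the averages $\langle\varphi\rangle$ of tame functions. Let $\mathcal I$ be the ideal generated by $v$, $1/n$, $h^2$ and the averages of centred functions. By (A.1), the elements of $\mathcal I^j$ are $O_*(n^{-j/2})$. The Poisson bracket of the full system satisfies

$$n\{\langle\varphi\rangle,\langle\psi\rangle\}=\langle\{\varphi,\psi\}\rangle,\qquad n\{\langle\varphi\rangle,v\}=\langle\partial_\theta\varphi\rangle,\tag{B.1}$$

so that $n\{\mathcal A,\mathcal A\}\subset\mathcal A$.

**Lemma B.5.** *There is $Q\in\mathcal A$ such that $\tilde{\mathcal H}=\mathcal H+nh^2Q$ and $\tilde L=\{\cdot,\tilde{\mathcal H}\}$ satisfy $\tilde L\mathcal A\subset\mathcal I$, $\tilde L\mathcal I^j\subset\mathcal I^j$, and*

$$F\circ\Psi^{\pm1}=\sum_{j=0}^{11}\frac{(\pm h)^j}{j!}\tilde L^jF+O(h^{12}),\qquad F\in\mathcal A.\tag{B.2}$$

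*The remainder is uniform in $n$ on sets where $|\theta|$, $|v|$ and $\langle|z|^{2r}\rangle$ are bounded, for some integer $r$ depending on $F$ and on the bounds on $|\theta|$ and $|v|$. For the corrected integrator, $Q\in\mathcal I$.*

*Proof.* For a symmetric splitting, the Baker–Campbell–Hausdorff formula identifies the Taylor series in $h$ of $F\circ\Psi^{\pm1}$ with the Lie series of a formal Hamiltonian ([11], Chapters III and IX). This Hamiltonian is $A_1+A_2+B$ plus a series in $h^2$, whose coefficients are linear combinations of iterated brackets of $A_1,A_2,B$. These brackets belong to $n\mathcal A$ by (B.1). Truncating after the term in $h^{10}$ defines $Q$.

By (A.3), $L$ maps every generator of $\mathcal A$ into $\mathcal I$. So does $\tilde L-L=h^2n\{\cdot,Q\}$. Leibniz's rule gives the two inclusions.

We now bound the remainder. The new value $\theta'$ of $\theta$ equals $\theta+hv$, plus $h^2$ times the average of a tame function depending smoothly on $(h,1/n)$. On the stated sets, $|\theta'-\theta|\le1$ for $n$ large. Each new $z_i$ is a tame function of the old one, depending smoothly on $(h,\theta,\theta')$. The increment of $v$ is an average of such a function, which also depends smoothly on $1/n$. All derivatives in $h$ of $F\circ\Psi^{\pm1}$ up to order 12 are therefore bounded on these sets, uniformly in $n$. Taylor's theorem gives (B.2).

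It remains to compute $Q$ modulo $\mathcal I$, for which only the double brackets matter. Since $\partial_\theta V$ and $\partial_\theta K$ are centred, $\{A_i,B\}/n=v\,\partial_\theta A_i/n$ belongs to $\mathcal I^2$. Moreover, $\{\cdot,B\}=v\partial_\theta$ maps $\mathcal A$ into $\mathcal I$. Every double bracket containing $B$ thus lies in $n\mathcal I$. The others form the usual leapfrog term

$$n\Big\langle\tfrac1{12}\,p^\top m^{-1}\nabla^2V\,m^{-1}p-\tfrac1{24}\nabla V^\top m^{-1}\nabla V\Big\rangle.$$

An integration by parts shows that its conditional mean is $n\gamma(\theta)/24$. The correction cancels this mean, so that $Q\in\mathcal I$. □
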